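# The Price of Factorization: Exact Asymptotics of Variational Marginal Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Bayes (VB), collapsed VB and the factorized information criterion (FIC) replace the marginal log-likelihood of a latent variable model (LVM) by a maximum over factorized distributions. For singular models, the asymptotic value of this maximum has been known only for VB in particular families. This paper determines it, with bounded error, for a general class of LVMs. First, we prove that the three criteria share one expansion, a variational counterpart of Watanabe's formula for the marginal likelihood. Second, we show that the whole loss is already incurred when two halves of the latent variables are made independent, even if the parameters are integrated out exactly and each half is unrestricted. Third, we compute the coefficient of the expansion. For mixtures, Bayesian principal component analysis and discrete Bayesian networks, a factorized criterion has bounded error only if the Bayesian information criterion does. For bipartite networks, the known bound on the variational free energy is not tight, because it can be optimal to keep a redundant node active on a fractional power of the sample size.

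## 1 Introduction

Bayesian selection among latent variable models (LVMs) rests on the marginal log-likelihood. These models are usually singular, so the Bayesian information criterion (BIC) does not approximate it. The correct expansion is due to S. Watanabe (2009). For $N$ observations $X$ from a density $p_0$ in the model,

$$\log p(X)=\log p_0(X)-\lambda_0\log N+(m_0-1)\log\log N+O_p(1),\tag{1}$$

where $\lambda_0$ is the learning coefficient and $m_0$ is its multiplicity.

In practice one maximizes a surrogate over distributions $q$ of the latent variables $Z$. Variational Bayes (VB; Attias, 1999) makes $Z$ independent of the parameters. Collapsed VB (CVB; Teh et al., 2006) integrates the parameters out and makes the latent variables independent of each other. The factorized information criterion (FIC) and factorized asymptotic Bayesian inference (FAB) of Fujimaki and Morinaga (2012) perform that integration by Laplace's method. Hayashi, Maeda and Fujimaki (2015) extended FIC to general LVMs and argued that a factorized $q$ still gives an $O(1)$ approximation of $\log p(X)$. They left open the behavior of VB and CVB in general redundant models.

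For example, fit a mixture of two unit-variance Gaussians, with a uniform prior on the weight, to standard normal data. Then $\lambda_0=3/4$ (Aoyagi, 2010), whereas VB pays $\frac32\log N$ (Watanabe and Watanabe, 2006; Wang and Yang, 2024). One might hope to recover part of the difference by collapsing, or by allowing some dependence in $q$.

This paper shows that collapsing recovers none of it, and finds the loss in general. Let $h(\theta)$ be the Hellinger distance from the law of $x$ to $p_0$. Let $\rho(\theta,\theta')$ be the Hellinger distance between two laws of the *complete* datum $(x,z)$. We prove that each of these criteria equals

$$\log p_0(X)+\log\sup_{\theta'}\pi\{\theta:\ h(\theta)\le N^{-1/2},\ \rho(\theta,\theta')\le N^{-1/2}\}+O_p(1),\tag{2}$$

where $\pi$ is the prior. The marginal likelihood counts all parameters that fit the data, while a factorized criterion counts only those in one complete-data ball. We also prove that (2) has the form (1) with a new pair $(\lambda_1,m_1)$.

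The same value is obtained when the only restriction on $q$ is that the first and second halves of $Z$ are independent. Thus the loss also applies to block mean-field and Markov approximations, and to mixtures of boundedly many of them.

Finally, we evaluate $(\lambda_1,m_1)$ for standard models. This tells us when factorized criteria are accurate, whether they select the right model, and what they do with redundant latent variables.

## 2 LVMs and Factorized Criteria

We first fix the class of models. Write $y=(x,z)$, where $x$ and $z$ have real or discrete coordinates, and let $p(X,Z\mid\theta)=\prod_{i=1}^Np(y_i\mid\theta)$. Its integral against $\pi$ is $p(X,Z)$. Positive constants $c,C$ never depend on $N$ or on the data, and $f\asymp g$ means $cg\le f\le Cg$.

Suppose **(A1)** the space of $y$ is partitioned into $J<\infty$ cells, and on cell $j$

$$p(y\mid\theta)=w_j(\theta)f_j(y\mid\eta_j(\theta)),\qquad f_j(y\mid\eta)=b_j(y)\,e^{\eta^\top t_j(y)-\psi_j(\eta)}.$$

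Here $f_j$ is a minimal exponential family on the cell, possibly of dimension zero, and $\eta_j(\theta)$ is interior to its natural parameter space. The weights $w_j(\theta)\ge0$ sum to one and may vanish.

Next, **(A2)** the parameter set $\Theta\subset\mathbb R^D$ is compact and definable, and $w,\eta$ are continuous and definable. The prior has support $\Theta$ and a density within constant factors of a definable function. "Definable" refers to the structure $\mathbb R_{\rm an}^{\mathbb R}$ generated by polynomials, analytic functions on compact boxes, and real powers (Miller, 1994). Semialgebraic parameterizations and all Dirichlet priors qualify.

Lastly, **(A3)** the $x_i$ are i.i.d. from a positive density $p_0$, and $\Theta_0=\{\theta:p(x\mid\theta)=p_0(x)\text{ a.e.}\}$ is nonempty. For each $\theta\in\Theta_0$ and each $j$, the $x$-marginal of $f_j$ satisfies $\int f_j(x\mid\eta)^2/p_0(x)\,dx<\infty$ for $\eta$ near $\eta_j(\theta)$.

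No identifiability is assumed, for either the observed or the complete data.

**Definition 1.** Let

$$h(\theta)^2=\int\big(\sqrt{p(x\mid\theta)}-\sqrt{p_0(x)}\big)^2dx,\qquad \rho(\theta,\theta')^2=\int\big(\sqrt{p(y\mid\theta)}-\sqrt{p(y\mid\theta')}\big)^2dy,$$

$$V_N(\theta)=\pi\{\theta':\rho(\theta,\theta')\le N^{-1/2}\},\qquad \Omega(\varepsilon,\delta)=\sup_{\theta'\in\Theta}\pi\{\theta:h(\theta)\le\varepsilon,\ \rho(\theta,\theta')\le\delta\}.$$

Put $\Omega_\gamma(\varepsilon)=\Omega(\varepsilon,\varepsilon^\gamma)$ for $0<\gamma\le1$, and $\Omega_0(\varepsilon)=\pi\{h\le\varepsilon\}$.

Marginalization contracts the Hellinger distance, so $|h(\theta)-h(\theta')|\le\rho(\theta,\theta')$.

Let $\mathcal Q$ be the set of products $\prod_iq_i(z_i)$, and let $H$ denote entropy. The criteria are

$$\begin{aligned}
L_{\rm VB}&=\sup_{q(\theta)q(Z)}\ \mathbb E_q\log[\pi(\theta)p(X,Z\mid\theta)]+H(q),\\
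L_{\rm CVB}&=\sup_{q\in\mathcal Q}\ \mathbb E_q\log p(X,Z)+H(q),\\
L_{\rm FIC}&=\sup_{q\in\mathcal Q}\ \mathbb E_q\sup_\theta\log[V_N(\theta)p(X,Z\mid\theta)]+H(q),\\
L_{\rm FAB}&=\sup_\theta\ \log[V_N(\theta)p(X\mid\theta)].
\end{aligned}$$

At an interior point with nonsingular complete-data information $F$, the mass $V_N$ is of the order of the Laplace factor $\pi(\theta)N^{-D/2}|F|^{-1/2}$ from which Hayashi et al. derive their penalty. We use $V_N$ because it stays finite when $F$ degenerates. Section 4.1 treats the original mixture criterion as well. $L_{\rm FAB}$ results from moving the supremum over $\theta$ outside the expectation.

For $A\subset\{1,\dots,N\}$ with complement $B$, we also define the *cut bound*

$$L_A=\sup_{q=q_A(Z_A)\,q_B(Z_B)}\ \mathbb E_q\log p(X,Z)+H(q).$$

The factors $q_A,q_B$ are arbitrary and may depend on all of $X$. In VB the optimal $q(Z)$ for a given $q(\theta)$ is a product, and marginalizing $\theta$ can only raise a variational bound. Hence

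$$L_{\rm VB}\le L_{\rm CVB}\le L_A\le\log p(X),\qquad L_{\rm FAB}\le L_{\rm FIC}.\tag{3}$$

### 2.1 Examples

**Mixture models (MMs).** There are $K$ components from a $d$-dimensional exponential family $f$, and the cells are the values of $z$. The weights $\beta$ have a symmetric Dirichlet$(\alpha)$ prior. The component parameters lie in a compact convex semialgebraic body $\Xi$, with prior density bounded above and below. We require $\int f(x\mid\eta)^2/p_0<\infty$ near $\Xi$. This holds for Gaussian location families, Poisson families, and families on finite sets.

**Bayesian principal component analysis (BPCA).** Here $z\sim\mathcal N(0,I_K)$ and $x\mid z\sim\mathcal N(Wz,\sigma^2I_d)$ with $K<d$. There is one cell, and $\eta$ is the precision matrix of $(x,z)$. We take for $\Theta$ a compact box in $\{\sigma^2>0\}$ with all true parameters in its interior. The prior density is bounded above and below. A3 holds because the covariance of $x$ is close to the true one when $\eta$ is close to a true value.

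For both families, $K'$ denotes the least $K$ that represents $p_0$.

**Bayesian networks (BNs).** Take any directed acyclic graph on finite-valued nodes, some of them hidden, with $p_0>0$. The row $\theta_{va}=(\theta_{vab})_b$ is the law of node $v$ given that its parents equal $a$. Rows have independent Dirichlet$((\alpha_{vab})_b)$ priors. The cells are the joint configurations, and A3 needs no moment condition.

## 3 Derivation of the Expansion

Our main result is the following theorem. All proofs are in Appendix A.

**Theorem 1.** *Assume A1–A3. For each $\gamma\in[0,1]$ there are $\lambda_\gamma\ge0$ and an integer $m_\gamma\ge1$ such that*

$$\Omega_\gamma(\varepsilon)\asymp\varepsilon^{2\lambda_\gamma}(\log1/\varepsilon)^{m_\gamma-1}\qquad(\varepsilon\to0).\tag{4}$$

*Write $\mathcal E_\gamma=\log p_0(X)-\lambda_\gamma\log N+(m_\gamma-1)\log\log N$.*

*(i) Each of $L_{\rm VB}$, $L_{\rm CVB}$, $L_{\rm FIC}$ and $L_{\rm FAB}$ equals $\mathcal E_1+O_p(1)$, while $\log p(X)=\mathcal E_0+O_p(1)$.*

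*(ii) Let $A$ be nonrandom, with $|A|\le N/2$ and $|A|\asymp N^\gamma$ for some $\gamma\in(0,1]$. Then $L_A=\mathcal E_\gamma+O_p(1)$, and*

$$\log p(X)-L_A=-\log\sup_{\theta'}\Pr\big(\rho(\theta,\theta')\le|A|^{-1/2}\,\big|\,X\big)+O_p(1).\tag{5}$$

The statement about $\log p(X)$ is Watanabe's formula (1), which the proof recovers along the way. From now on, a *factorized criterion* means one of the four criteria in (i), or $L_A$ with $\gamma=1$.

### 3.1 Likelihood and Volume

It is convenient to let $\tau=(w,\eta)$ vary freely, and to identify $\theta$ with $(w(\theta),\eta(\theta))$. The functions $h$ and $\rho$ extend to such $\tau$.

**Lemma 1.** *Let $\Phi(\tau)=(\sqrt{w_j},\sqrt{w_j}\,\eta_j)_{j\le J}$. Uniformly over compact sets of interior natural parameters,*

$$\rho(\tau,\tau')\asymp\sum_j\Big(\big|\sqrt{w_j}-\sqrt{w_j'}\big|+\sqrt{w_j}\,|\eta_j-\eta_j'|\Big)\asymp|\Phi(\tau)-\Phi(\tau')|.$$

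*Consequently $\Omega(\varepsilon,t\delta)\le Ct^C\Omega(\varepsilon,\delta)$ for $t\ge1$.*

The function $e^{\psi_j(\eta)}f_j(x\mid\eta)$ is nonnegative and convex in $\eta$. So the set of $\eta$ for which its square is integrable against $1/p_0$ is convex. Call the interior of this set $U_j$. By the Cauchy–Schwarz inequality, $U_j$ lies in the natural parameter space. By A3, we can fix a polytope $E_j\subset U_j$ whose interior contains $\eta_j(\Theta_0)$. Define

$$\mathcal T=\{(w,\eta):w\text{ in the closed simplex},\ \eta_j\in E_j\text{ for all }j\}.$$

Unlike the model itself, $\mathcal T$ is closed under normalized geometric means of complete-data densities. Both halves of the proof use this fact.

Let $\Theta_1$ be the set of $\theta$ for which every $\eta_j(\theta)$ is at distance more than $r_0$ from the complement of $E_j$. We fix $r_0>0$ so small that $\Theta_1\supset\Theta_0$. Then $\Theta_1$ is relatively open, and $h\ge c$ outside it.

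For $n$ observations, put $\Lambda_n(\tau)=\prod_{i\le n}p(x_i\mid\tau)/p_0(x_i)$. Let $\chi(\tau)$ be the $L^2(p_0)$ norm of $u_\tau=p(x\mid\tau)/p_0(x)-1$.

**Lemma 2.** *(a) On $\mathcal T$, $\chi^2$ is analytic, $\chi$ is Lipschitz, and $h\asymp\chi$.*

*(b) For some $c_0>0$, $\Gamma_n:=\sup_{\tau\in\mathcal T}\{\log\Lambda_n(\tau)+c_0nh(\tau)^2\}=O_p(1)$.*

*(c) For fixed $t$, $\inf\{\log\Lambda_n(\tau):\tau\in\mathcal T,\ h(\tau)\le t/\sqrt n\}=O_p(1)$.*

*(d) With probability tending to one, $\int\sup_{\theta\notin\Theta_1}p(X,Z\mid\theta)\,dZ\le e^{-cN}p_0(X)$.*

The quantity $\Omega_\gamma$ involves a supremum over the center of a ball. As Section 4.3 shows, the best center can move with $N$. Resolving the singularities at each fixed true parameter therefore does not give its asymptotics.

**Lemma 3.** *Relation (4) holds. Moreover, let $\varepsilon=N^{-1/2}$. For fixed $a,t>0$ and $\gamma\in(0,1]$,*

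$$\sup_\tau\int_{\rho(\theta,\tau)\le t\varepsilon^\gamma}e^{-aNh(\theta)^2}\pi(d\theta)\le C\,\Omega_\gamma(\varepsilon).\tag{6}$$

*The integral over all of $\Theta$ is at most $C\,\Omega_0(\varepsilon)$.*

### 3.2 Lower Bounds

To attain (2), we restrict the prior to the best ball and let $q(Z)$ come from the geometric mean of the densities in that ball. The next lemma says that this loses only a bounded amount, even when some weights are close to zero.

**Lemma 4.** *Let $\delta$ be small, and let $\nu$ be a probability measure on $\{\theta:h(\theta)\le\delta,\ \rho(\theta,\theta')\le\delta\}$ for some $\theta'\in\Theta$. Then*

$$\exp\big(\mathbb E_\nu\log p(y\mid\theta)\big)=\kappa\,p(y\mid\bar\tau),$$

*where $\bar\tau\in\mathcal T$, $\kappa\ge1-C\delta^2$ and $h(\bar\tau)\le C\delta$.*

### 3.3 Upper Bounds

The difficulty is that $q_A$ and $q_B$ are arbitrary, so no law of large numbers applies to $Z$. We therefore discretize the parameter in a way that is valid for every value of $Z$.

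**Lemma 5.** *For each $n$ there is a finite set $\mathcal G_n\subset\mathcal T$ of points with positive weights, with the following properties. Every $\rho$-ball of radius $t/\sqrt n$ contains at most $C(1+t)^C$ of its points. There is a constant $C_1$ such that, for all $\theta\in\Theta_1$ and all $y_1,\dots,y_n$,*

$$\prod_ip(y_i\mid\theta)\le e^{5J}\sum_{\tau\in\mathcal G_n:\ \rho(\tau,\theta)\le C_1/\sqrt n}\ \prod_ip(y_i\mid\tau).$$

As functions of $Z$, the square roots of these likelihoods are almost orthogonal. This gives an inequality of Bessel type.

**Lemma 6.** *Let $I$ be a set of $n$ sample indices, and let $\Gamma_I$ be the variable of Lemma 2(b) for these samples. There is $c_1>0$ such that every density $q(Z_I)$ satisfies*

$$\sum_{\tau\in\mathcal G_n}e^{c_1nh(\tau)^2}\left(\int\sqrt{q(Z_I)\,\frac{p(X_I,Z_I\mid\tau)}{p_0(X_I)}}\,dZ_I\right)^2\le Ce^{\Gamma_I}.$$

Applied on both sides of a cut, Lemma 6 replaces a sum over complete-data balls by the largest term. The intuition is that each half of $Z$ determines the ball. Two independent halves can agree on it only if it is essentially fixed in advance.

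**Corollary 1.** *Let $q$ be a mixture of $r$ distributions, each of which factorizes across a given nonrandom cut with $\gamma=1$. Then, uniformly in $q$ and $r$,*

$$\mathrm{KL}\big(q\,\|\,p(Z\mid X)\big)\ge(\lambda_1-\lambda_0)\log N+(m_0-m_1)\log\log N-\log r-O_p(1).$$

When $\lambda_1>\lambda_0$, bounded error thus requires polynomially many mixture components. If $z$ takes $k$ values, a Markov chain of order $o$ in the sample index is such a mixture with $r=k^o$. Its order must therefore grow at least like $\log N$.

## 4 Computation of the Coefficient

With $\varepsilon=N^{-1/2}$, the triangle inequality gives $\Omega_1(\varepsilon)\le\sup_{h(\theta)\le2\varepsilon}V_N(\theta)\le\Omega_1(3\varepsilon)$. Hence

$$\lambda_1\log N-(m_1-1)\log\log N=\inf_{h(\theta)\le2/\sqrt N}\{-\log V_N(\theta)\}+O(1).\tag{7}$$

The mass $V_N$ depends only on the complete-data model and is often explicit.

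### 4.1 MMs and BPCA

**Proposition 1.** *Let $K\ge K'$. For MMs, uniformly in $\theta$,*

$$V_N(\theta)\asymp N^{1/2-K\alpha}\prod_k(1+N\beta_k)^{\alpha-(d+1)/2}.\tag{8}$$

*Moreover $m_1=1$, and*

$$\lambda_1=\frac{K'(d+1)-1}2+(K-K')\min\Big\{\alpha,\frac{d+1}2\Big\},\qquad\lambda_1-\lambda_0\ge\frac{(K-K')\min\{\alpha,1\}}2.$$

*For BPCA, $m_1=1$, and*

$$\lambda_1=\frac{dK+1}2,\qquad\lambda_1-\lambda_0=\frac{d(K-K')+K'(K-1)}4.$$

*In both families, maximizing any factorized criterion over a fixed finite range of $K$ containing $K'$ selects $K'$ with probability tending to one.*

For VB in identifiable MMs, the value of $\lambda_1$ and the consistency are due to Wang and Yang (2024). The value of $\lambda_0$ for BPCA is due to Drton, McCormack and Windisch (2026).

BPCA with $K=K'\ge2$ is not degenerate in the sense of Hayashi et al. (2015). Yet every factorized criterion misses $\log p(X)$ by $\frac14K(K-1)\log N$. Their claims that the mean-field restriction is asymptotically free, and that VB then has $O(1)$ error, therefore fail in this case. Their expansion at the exact, unfactorized posterior in this case is not affected.

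The original FIC for MMs subtracts $\frac d2\sum_k\log n_k+\frac{K-1}2\log N$ from the maximized complete log-likelihood, where $n_k$ is the count of component $k$. Replace $n_k$ by $1+n_k$ to keep it finite, and maximize over $\mathcal Q$. The maximizing weights are $n_k/N$, so by (8) the result is at most $L_{\rm FIC}+C$ with $\alpha=1/2$. Taking $q=p(Z\mid X,\theta)$ at a true parameter with $K-K'$ zero weights gives the matching lower bound. Thus this criterion also equals $\mathcal E_1+O_p(1)$, for the Dirichlet$(1/2)$ prior.

### 4.2 Bayesian Networks

Let $P_{va}$ be the probability under $\theta$ that the parents of $v$ equal $a$. Put $N_{va}=NP_{va}$ and $\alpha_{va}=\sum_b\alpha_{vab}$.

**Proposition 2.** *For every BN, uniformly in $\theta$,*

$$-\log V_N(\theta)=\sum_{v,a}\Big[(\alpha_{va}-\tfrac12)\log(1+N_{va})-\sum_b(\alpha_{vab}-\tfrac12)\log(1+N_{va}\theta_{vab})\Big]+O(1).$$

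### 4.3 Are Redundant Variables Pruned?

FAB is designed around the expectation that a redundant latent variable becomes degenerate and can be removed. The optimum need not behave in this way.

Consider the bipartite network with $K$ independent binary hidden nodes, each with a Beta$(\alpha,\alpha)$ prior. Every observed node has exactly the hidden nodes as parents, and its rows have uniform priors. Let $G$ be the total number of free parameters of the observed nodes for one hidden configuration. Suppose that $p_0$ is generated by such a network with $K'$ hidden nodes and positive parameters, and by none with fewer hidden nodes. Put

$$R=K-K'\ge1,\qquad M=2^{K'}G,\qquad t=(2\alpha-1)/M.$$

**Theorem 2.** *For this network, $m_1=1$ and*

$$\lambda_1=\frac K2+\frac M2\min_{s\in\{0,1,\frac12,\dots,\frac1R\}}\Big\{tRs+\sum_{i=0}^R\binom Ri(1-is)_+\Big\}.$$

*Suppose also that $\sum_{i<j-1}\binom{R-1}i<t<\sum_{i<j}\binom{R-1}i$ for some $2\le j\le R-1$. Then, at any maximizer of $L_{\rm FAB}$, $R$ of the hidden nodes each take their rarer state with probability $N^{-1/j}e^{O_p(1)}$.*

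The upper bound on the variational free energy of Watanabe, Shiga and Watanabe (2009) corresponds to keeping or emptying each redundant node. Any ball with a fixed center has the same limitation. The best coefficient obtainable in that way is

$$\frac K2+\frac M2\min_{u\in\{0,\dots,R\}}\{t(R-u)+2^u\}.$$

Take $K=3$, $K'=0$, two binary observed nodes, and $\alpha=5/2$. This bound is $15/2$, whereas $\lambda_1=7$. At the optimum, each hidden node is active on about $\sqrt N$ samples. Two nodes are then almost never active together, so the parameters describing their interaction cost nothing.

## 5 Relationship with BIC

Let $\mathrm{BIC}=\sup_\theta\log p(X\mid\theta)-\frac D2\log N$, where $D$ is the raw number of free parameters. Factorized criteria were intended for models in which this approximation fails. In our three families they never achieve bounded error in such a model.

**Theorem 3.** *Consider an MM, a BPCA model or a BN as in Section 2.1 that contains $p_0$. If a factorized criterion equals $\log p(X)+O_p(1)$, then so does BIC. The converse holds whenever $\Theta_0$ meets the interior of $\Theta$.*

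Proposition 1 shows that an unbounded error need not harm the choice of $K$. It can harm the choice of a graph.

**Corollary 2.** *Let two ternary variables be generated by the network $x^{(1)}\leftarrow z\to x^{(2)}$, with $z$ binary and all parameters positive, and suppose that they are dependent. Compare this network with $x^{(1)}\to x^{(2)}$, using uniform priors. With probability tending to one, the marginal likelihood selects the hidden common cause, and every factorized criterion selects the direct edge.*

Geiger, Heckerman and Meek (1996) observed that raw parameter counts overpenalize networks with hidden nodes. Corollary 2 shows that this defect survives exact integration of the parameters once a single balanced cut is made.

## 6 Related Work

| | BIC | VB | CVB | FIC, FAB | Balanced cut |
|---|---|---|---|---|---|
| Independence imposed | none | $\theta$ and $Z$ | all $z_i$ | all $z_i$ | $Z_A$ and $Z_B$ |
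| Coefficient of $\log N$ | $D/2$ | $\lambda_1$† | $\lambda_1$† | $\lambda_1$† | $\lambda_1$† |

Table 1: Penalties for general LVMs satisfying A1–A3. The marginal likelihood has coefficient $\lambda_0\le\lambda_1$. The symbol † marks results of this paper.

**VB free energy.** The closest general result is that of K. Watanabe (2012), who bounds the variational free energy from above through the complete-data model. Our geometric-mean construction follows his view of VB. Yamazaki (2016) uses complete-data learning coefficients to study the estimation of latent variables. Two-sided results have been obtained family by family; see Nakajima et al. (2019). For mixtures, Wang and Yang (2024) closed the gap left by Watanabe and Watanabe (2006). Pham, Le and Ho (2026) derive weak limits, which for VB in their mixture models are finer than Theorem 1. Zhang and Yang (2024) treat regular models. Bhattacharya, Pati and Plummer (2020) study a different factorization, over parameters in normal-crossing coordinates, and show that it recovers $\lambda_0$.

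**CVB and structured families.** Mukherjee and Blei (2008) compare CVB with VB for latent Dirichlet allocation. Zhong, Mukherjee and Sen (2025) bound the errors of both in high dimensions. We know of no earlier exact coefficient for CVB, or for cut bounds, in singular models. The question comes from Hayashi et al. (2015). The fact that $r$ mixture components gain at most $\log r$ is due to Jaakkola and Jordan (1998).

**Techniques.** Lemma 2 is a version of S. Watanabe's standard form of the likelihood ratio, and its last step follows Gassiat (2002). Summing square roots of likelihoods goes back to Barron and Cover (1991) and Walker (2004). Lemma 6 uses Schur's test. Volume asymptotics through preparation theorems are due to Comte, Lion and Rolin (2000); we work up to constants so that suprema can be taken as well. One direction of the Hellinger comparison in Proposition 2 is closely related to the subadditivity inequality of Daskalakis and Pan (2017).

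## 7 Conclusion

We determined the asymptotic values of VB, CVB, FIC and the cut bounds for a general class of singular LVMs. The factorized criteria agree up to $O_p(1)$. Their common error is the negative logarithm of the largest posterior mass of a complete-data ball.

The results concern global optima for i.i.d. data from a distribution in the model. A3 excludes, for example, overfitted Gaussian mixtures whose variances may exceed twice the largest true variance. If $q(\theta)$ or an individual $q_i(z_i)$ is factorized further, only the upper bounds on the criteria carry over in general. Dependent samples and cuts chosen from the data remain open.

## A Proofs

We use two external results.

**Bounded division** (Cartan; see Gunning and Rossi, 1965, Section II.D). Let $\varphi_1,\dots,\varphi_L$ be holomorphic on an open set $U\ni\tau_0$. There are a neighborhood of $\tau_0$ and a constant $C$ with the following property. Every bounded holomorphic $\varphi$ on $U$ whose germ at $\tau_0$ lies in the ideal generated by the $\varphi_l$ equals $\sum_lb_l\varphi_l$ on that neighborhood, with $b_l$ holomorphic and $|b_l|\le C\sup_U|\varphi|$.

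**Preparation** (van den Dries and Speissegger, 2002). The structure $\mathbb R^{\mathbb R}_{\rm an}$ is o-minimal and polynomially bounded (Miller, 1994). For finitely many definable functions $g_l$ on $\mathbb R^k\times\mathbb R$, there is a finite definable partition such that, on each piece,

$$g_l(x,y)=G_l(x)\,|y-\zeta(x)|^{r_l}\,v_l(x,y).$$

Here $G_l$ and $\zeta$ are definable, $y\ne\zeta(x)$, $r_l\in\mathbb R$, and $\frac12<v_l<\frac32$.

### Proof of Lemma 1

Put $\Delta_j=\frac12\psi_j(\eta_j)+\frac12\psi_j(\eta_j')-\psi_j(\frac{\eta_j+\eta_j'}2)$. The Hessian of $\psi_j$ is positive definite, so $\Delta_j\asymp|\eta_j-\eta_j'|^2$ on compact sets. Direct integration gives

$$\rho^2=\sum_j\big(\sqrt{w_j}-\sqrt{w_j'}\big)^2+2\sum_j\sqrt{w_jw_j'}\,(1-e^{-\Delta_j}).$$

Both equivalences follow, because the $\eta_j$ are bounded and $|(w_jw_j')^{1/4}-\sqrt{w_j}|\le|\sqrt{w_j}-\sqrt{w_j'}|$.

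Cutting the range of $\Phi$ into cubes splits a ball of radius $t\delta$ into at most $Ct^C$ sets of diameter at most $\delta$. Each lies in the $\delta$-ball about any of its points. ∎

### Proof of Lemma 2

*Step 1: a representation.* We show that there are centered $a_1,a_2,\ldots\in L^2(p_0)$ with $\sum_l\|a_l\|<\infty$ such that, for every $\tau\in\mathcal T$,

$$u_\tau=\chi(\tau)\sum_l\omega_l(\tau)a_l,\qquad|\omega_l(\tau)|\le1.\tag{9}$$

Enlarge $E_j$ slightly to a polytope that is still inside $U_j$. When $\operatorname{Re}\eta$ lies in this polytope, $|e^{\eta^\top t_j}|$ is at most the sum of its values at the vertices. Hence, for a.e. $x$, the map $\tau\mapsto u_\tau(x)$ extends holomorphically to a complex neighborhood of $\mathcal T$, with an envelope in $L^2(p_0)$. In particular $\chi$ is Lipschitz on $\mathcal T$.

Let $\varphi_k(\tau)$ be the coefficients of $u_\tau$ in a real orthonormal basis $(e_k)$. They are holomorphic, and $\sum_k|\varphi_k|^2$ is bounded. By the mean value inequality, $\sum_k\sup_U|\varphi_k|^2<\infty$ on a smaller neighborhood $U$ of $\mathcal T$. Thus $\chi^2=\sum_k\varphi_k^2$ is analytic.

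Fix $\tau_0\in\mathcal T$. The ring of germs at $\tau_0$ is Noetherian, so some $\varphi_1,\dots,\varphi_L$ generate the ideal of all the $\varphi_k$. Bounded division gives $\varphi_k=\sum_{l\le L}b_{kl}\varphi_l$ on a polydisc about $\tau_0$, with $\sum_k\sup|b_{kl}|^2<\infty$. Therefore

$$u_\tau=\sum_{l\le L}\varphi_l(\tau)B_l(\tau),\qquad B_l=\sum_kb_{kl}e_k,$$

where each $B_l$ is bounded and holomorphic with values in $L^2(p_0)$. Expand $B_l$ in a Taylor series. By Cauchy's estimates, on the polydisc of half the radius it is a combination, with coefficients of modulus at most one, of fixed functions with summable norms.

For real $\tau$ we have $|\varphi_l(\tau)|\le\chi(\tau)$. Cover $\mathcal T$ by finitely many such polydiscs and pool the functions. Since $u_\tau$ is real and centered, we may take their real parts and center them. This proves (9).

*Step 2: parts (a)–(c).* Put $\bar a=\sum_l|a_l|\in L^2(p_0)$ and $\xi_n=\sum_l|n^{-1/2}\sum_ia_l(x_i)|$. Then $\mathbb E\xi_n\le\sum_l\|a_l\|$.

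Consider the functions $g=\sum_l\omega_la_l$ with $|\omega_l|\le1$ and $\|g\|=1$. They are indexed by a compact subset of $[-1,1]^{\mathbb N}$, and $g(x)$ is continuous in the index whenever $\bar a(x)<\infty$. Hence $\inf_g\mathbb E\min(g^2,1)>0$, and the uniform law of large numbers holds for $\min(g^2,1)$.

Since $\chi$ is bounded, $\min(u_\tau^2,|u_\tau|)\ge c\chi^2\min(g^2,1)$ with $g=u_\tau/\chi$. Also $(\sqrt{1+u}-1)^2\asymp\min(u^2,|u|)$ for $u\ge-1$. Taking expectations gives $h\asymp\chi$, which completes (a).

With probability tending to one, the following hold for all $\tau\in\mathcal T$:

$$|u_\tau(x_i)|\le\chi\,\bar a(x_i),\qquad\Big|\sum_iu_\tau(x_i)\Big|\le\sqrt n\,\chi\,\xi_n,\qquad\sum_i\min(u_\tau^2,|u_\tau|)(x_i)\ge8c\,n\chi^2.$$

They hold first on a countable dense set, and then everywhere by continuity. The inequality $\log(1+u)\le u-\frac14\min(u^2,|u|)$ gives

$$\log\Lambda_n\le\sqrt n\,\chi\,\xi_n-2cn\chi^2\le\xi_n^2/(4c)-cn\chi^2,$$

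which proves (b).

Since $\bar a\in L^2(p_0)$, we have $\max_i\bar a(x_i)=o_p(\sqrt n)$. So, with probability tending to one, all $|u_\tau(x_i)|\le\frac12$ on $\{h\le t/\sqrt n\}$. There $\log(1+u)\ge u-u^2$, and

$$\log\Lambda_n\ge-Ct\,\xi_n-Ct^2n^{-1}\sum_i\bar a(x_i)^2.$$

The infimum in (c) is at most zero, so (c) follows.

*Step 3: part (d).* For $\theta\notin\Theta_1$, put $\bar p_r(x)=\int\sup_{|\theta'-\theta|\le r}p(x,z\mid\theta')\,dz$. For small $r$ the integrand has an integrable majorant, again a sum over the vertices of a polytope. By dominated convergence, $\int\sqrt{\bar p_rp_0}\to1-h(\theta)^2/2<1$ as $r\to0$.

Fix $r$ for which this integral is below one. Markov's inequality for $\prod_i\sqrt{\bar p_r(x_i)/p_0(x_i)}$ shows that $\prod_i\bar p_r(x_i)\le e^{-cN}p_0(X)$ with probability tending to one. Finitely many such neighborhoods cover the compact set $\Theta\setminus\Theta_1$. This step does not use A3. It therefore also applies, with $\Theta_1$ empty, to a model that does not contain $p_0$. ∎

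### Proof of Lemma 3

Call a nonnegative function *tame* if it is within constant factors of a finite sum of terms $g_0\prod_{l\ge1}\log(e+g_l)$, where each product is finite and all $g_l\ge0$ are definable.

*Claim.* If $f(x,y)$ is tame on $\mathbb R^k\times\mathbb R$, then each of $\int f\,dy$ and $\sup_yf$ is infinite on a definable set of $x$ and tame on the complement.

Both operations commute with finite sums up to constants, so it suffices to treat one term. Apply preparation to $g_0$ and the $e+g_l$. Refine the partition into cells on which $y-\zeta(x)$ has constant sign. A cell that is a graph over $x$ contributes nothing to the integral, and a tame function to the supremum.

On any other cell, $|y-\zeta(x)|$ ranges over an interval $(a(x),b(x))$ with definable endpoints. We may assume that each of the conditions $a=0$, $b=\infty$ and $G_0=0$ holds everywhere or nowhere on the cell, and we discard cells with $G_0=0$. In the variable $s=\log|y-\zeta(x)|$, which ranges over $I=(\log a,\log b)$, the function to be maximized or integrated is comparable to

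$$G_0(x)\,e^{rs}\prod_l\ell_l(s),\qquad\ell_l(s)=\log G_l(x)+r_ls\ge\log(2e/3)>\tfrac12.$$

For the integral, $r$ includes the Jacobian. There are three cases.

1. Suppose $r\ne0$. If $e^{rs}$ is unbounded on $I$, the result is infinite. Otherwise let $s_0$ be the endpoint at which it is largest. Both $\ell_l(s)/\ell_l(s_0)$ and its reciprocal are at most $1+C|s-s_0|$. So the supremum is comparable to the value at $s_0$. The integral is comparable to that value times $\min(1,|I|)\asymp\min(1,b/a-1)$.

2. Suppose $r=0$ and $I$ is bounded, with midpoint $s_0=\log\sqrt{ab}$. A positive affine function on $I$ is at most twice its value at $s_0$. On the middle half of $I$ it is at least half that value. So the supremum is comparable to the value at $s_0$. The integral is comparable to that value times $|I|\asymp\min(1,b/a-1)\log(e+b/a)$.

3. Suppose $r=0$ and $I$ is unbounded. The integral is infinite. So is the supremum, unless every $\ell_l$ has slope zero, in which case the function does not depend on $s$.

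In the first two cases $e^{s_0}$ is definable and $\ell_l(s_0)\asymp\log(e+G_le^{r_ls_0})$. This proves the claim.

Now consider

$$\tilde\Omega(\varepsilon)=\sup_{\theta'\in\Theta}\pi\{\theta\in\Theta_1:\chi(\theta)\le\varepsilon,\ |\Phi(\theta)-\Phi(\theta')|\le\varepsilon^\gamma\},$$

omitting the last condition when $\gamma=0$. By A2 and Lemma 2(a), the integrand is tame in $(\varepsilon,\theta',\theta)$. Apply the claim to the $D$ integrations and then to the $D$ suprema. For fixed $(\varepsilon,\theta')$, an inner integral is infinite only on a null set, on which we reset it to zero. Hence $\tilde\Omega$ is tame.

By Lemmas 1 and 2(a), $\tilde\Omega(c\varepsilon)\le\Omega_\gamma(\varepsilon)\le\tilde\Omega(C\varepsilon)$ for small $\varepsilon$. These quantities are positive, because $\Theta_0$ lies in the support of $\pi$. By preparation with $k=0$, a nonnegative definable function of small $\varepsilon>0$ is either zero or comparable to a power of $\varepsilon$. This gives (4), and $\lambda_\gamma\ge0$ because $\Omega_\gamma\le1$.

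From (4) and $\Omega_\gamma\le1$ we get $\Omega_\gamma(k\varepsilon)\le Ck^{2\lambda_\gamma}\Omega_\gamma(\varepsilon)$ for all $k\ge1$. Split the integral in (6) into the shells $(k-1)\varepsilon\le h<k\varepsilon$. By Lemma 1, it is at most

$$\sum_{k\ge1}e^{-a(k-1)^2}\,\Omega(k\varepsilon,2t\varepsilon^\gamma)\le C\sum_{k\ge1}e^{-a(k-1)^2}\,\Omega_\gamma(k\varepsilon)\le C\,\Omega_\gamma(\varepsilon).$$

The integral over all of $\Theta$ is handled in the same way. ∎

### Proof of Lemma 4

For small $\delta$, $\nu$ is supported in $\Theta_1$. All expectations below are under $\nu$. On cell $j$, the geometric mean is $\kappa_jf_j(y\mid\mathbb E\eta_j)$, where

$$\kappa_j=\exp\big(\mathbb E\log w_j-[\mathbb E\psi_j(\eta_j)-\psi_j(\mathbb E\eta_j)]\big).$$

So $\kappa=\sum_j\kappa_j$, and $\bar\tau\in\mathcal T$ as soon as $\kappa>0$. Write $(w',\eta')$ for the coordinates of $\theta'$. Then $|\sqrt{w_j}-\sqrt{w_j'}|\le\delta$.

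If $w_j'\le4\delta^2$, then $\kappa_j\ge0\ge\mathbb Ew_j-9\delta^2$.

Otherwise write $\sqrt{w_j}=\sqrt{w_j'}(1+\zeta)$, with $|\zeta|\le\delta/\sqrt{w_j'}<\frac12$. By Lemma 1, the bracket above is at most $C\,\mathbb E|\eta_j-\eta_j'|^2\le C\delta^2/w_j'$. Using $e^u\ge1+u$ and $\log(1+\zeta)\ge\zeta-\zeta^2$, we obtain

$$\kappa_j\ge w_j'\big(1+2\mathbb E\zeta-2\mathbb E\zeta^2\big)-C\delta^2=\mathbb Ew_j-3w_j'\,\mathbb E\zeta^2-C\delta^2\ge\mathbb Ew_j-C'\delta^2.$$

Summing over $j$ gives $\kappa\ge1-C\delta^2$.

Finally, $\mathbb E\,\rho(\bar\tau,\theta)^2\le\mathbb E\,\mathrm{KL}(p(y\mid\bar\tau)\,\|\,p(y\mid\theta))=-\log\kappa\le C\delta^2$. Hence $h(\bar\tau)\le\mathbb E[h(\theta)+\rho(\bar\tau,\theta)]\le C\delta$. ∎

### Proof of Lemma 5

We round $\theta=(w,\eta)$ at random, starting with an integer $k_j\ge1$ for each cell. If $nw_j<1$, put $k_j=1$. Otherwise let $k=\lfloor\sqrt{nw_j}\rfloor$, and draw $k_j\in\{k,k+1\}$ with $\mathbb E\log k_j^2=\log(nw_j)$. In the latter case $\log k_j^2$ lies in an interval of length at most $2/k$. Hoeffding's lemma then gives $\mathbb Ek_j^2\le nw_je^{1/(2k^2)}\le nw_j+4$. So in both cases

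$$\mathbb E\log k_j^2\ge\log(nw_j),\qquad\mathbb Ek_j^2\le nw_j+4.$$

Given $k_j$, round each coordinate of $\eta_j$ without bias to an adjacent multiple of $r_1/k_j$, obtaining $\eta_j'$. For a small enough constant $r_1$, we have $\eta_j'\in E_j$ and

$$\mathbb E[\psi_j(\eta_j')\mid k_j]-\psi_j(\eta_j)\le\log(1+k_j^{-2}).$$

Put $T=\sum_j(k_j^2+1)$, $w_j'=(k_j^2+1)/T$ and $\tau=(w',\eta')$. Then $\mathbb ET\le n+5J$. The term $\eta^\top t_j(y)$ is linear in $\eta$, so for every $y$ in cell $j$,

$$\mathbb E\log p(y\mid\tau)\ge\mathbb E\log k_j^2-\log\mathbb ET+\log f_j(y\mid\eta_j)\ge\log p(y\mid\theta)-5J/n.$$

Summing over $y_1,\dots,y_n$ shows that some outcome satisfies $\prod_ip(y_i\mid\tau)\ge e^{-5J}\prod_ip(y_i\mid\theta)$. Let $\mathcal G_n$ be the finite set of all outcomes for all $\theta\in\Theta_1$.

Every outcome has $|\sqrt{k_j^2+1}-\sqrt{nw_j}|\le2$. It follows that $|\sqrt T-\sqrt n|\le2\sqrt J$, and hence $|\sqrt{nw_j'}-k_j|\le C$. Also $\sqrt{nw_j}\,|\eta_j'-\eta_j|\le C$. Lemma 1 now gives $\rho(\tau,\theta)\le C_1/\sqrt n$.

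If $\tau\in\mathcal G_n$ is within $t/\sqrt n$ of a point $(w^*,\eta^*)$, then Lemma 1 gives

$$\big|k_j-\sqrt{nw_j^*}\big|\le C(1+t),\qquad k_j|\eta_j'-\eta_j^*|\le C(1+t).$$

This leaves $O(1+t)$ choices for each $k_j$, and then for each coordinate of $\eta_j'$. ∎

### Proof of Lemma 6

Take $\tau,\tau'\in\mathcal G_n$, and write $\rho=\rho(\tau,\tau')$ and $\kappa=1-\rho^2/2>0$. Then

$$\sqrt{p(y\mid\tau)\,p(y\mid\tau')}=\kappa\,p(y\mid\tau'')\qquad\text{for some }\tau''\in\mathcal T.$$

Pointwise, $\sqrt{\kappa p(y\mid\tau'')}$ lies between $\sqrt{p(y\mid\tau)}$ and $\sqrt{p(y\mid\tau')}$. So it is within $\rho$ of each in $L^2$. Comparing norms gives $1-\sqrt\kappa\le\rho$. Hence $\tau''$ is within $2\rho$ of both $\tau$ and $\tau'$, and

$$\tfrac12h(\tau)^2+\tfrac12h(\tau')^2\le2h(\tau'')^2+8\rho^2.$$

Let $c_1=\min(c_0/2,1/32)$, and define vectors in $L^2(dZ_I)$ by

$$v_\tau=e^{c_1nh(\tau)^2/2}\sqrt{p(X_I,Z_I\mid\tau)/p_0(X_I)}.$$

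Their Gram matrix has nonnegative entries

$$\langle v_\tau,v_{\tau'}\rangle=e^{c_1n(h(\tau)^2+h(\tau')^2)/2}\,\kappa^n\,\Lambda_n(\tau'')\le e^{\Gamma_I}e^{-n\rho^2/4}.$$

By the counting bound of Lemma 5, every row sum is at most $Ce^{\Gamma_I}$. So is the largest eigenvalue. Since $\sqrt q$ is a unit vector, $\sum_\tau\langle\sqrt q,v_\tau\rangle^2\le Ce^{\Gamma_I}$. ∎

### Proof of Theorem 1

Relation (4) is Lemma 3. Put $\varepsilon=N^{-1/2}$, $n=|A|$, $n'=|B|$ and $\delta=n^{-1/2}\asymp\varepsilon^\gamma$. By Lemma 1, $\Omega(\varepsilon,\delta)\asymp\Omega_\gamma(\varepsilon)$.

*Upper bounds.* Let $\Psi(Z)$ be the larger of $p(X,Z)$ and $\sup_\theta V_N(\theta)p(X,Z\mid\theta)$. For $\tau\in\mathcal G_n$ and $\sigma\in\mathcal G_{n'}$, write $\tau\sim\sigma$ if $\rho(\tau,\sigma)\le2C_1\delta$. Put

$$\pi_\sigma=\pi\{\theta:\rho(\theta,\sigma)\le(2C_1+1)\varepsilon\}.$$

Apply Lemma 5 to each block, noting that $n'\ge N/2\ge n$. For every $Z$,

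$$\Psi(Z)\le C\sum_{\tau\sim\sigma}\pi_\sigma\,p(X_A,Z_A\mid\tau)\,p(X_B,Z_B\mid\sigma)+\sup_{\theta\notin\Theta_1}p(X,Z\mid\theta).$$

Let $q=q_Aq_B$. Jensen's inequality gives $\mathbb E_q\log(\Psi/q)\le2\log\int\sqrt{q\Psi}$. Let $a_\tau$ and $b_\sigma$ be the integrals in Lemma 6 for $q_A$ and $q_B$. Subadditivity of the square root, the factorization of $q$, and Lemma 2(d) give, with probability tending to one,

$$\int\sqrt{q\Psi/p_0(X)}\,dZ\le C\sum_{\tau\sim\sigma}\sqrt{\pi_\sigma}\,a_\tau b_\sigma+e^{-cN/2}.$$

Each $\sigma$ is related to boundedly many $\tau$. So the Cauchy–Schwarz inequality and Lemma 6 give

$$\begin{aligned}
\Big(\sum_{\tau\sim\sigma}\sqrt{\pi_\sigma}\,a_\tau b_\sigma\Big)^2
&\le\Big(\sum_{\tau\sim\sigma}a_\tau^2\,\pi_\sigma e^{-c_1n'h(\sigma)^2}\Big)\Big(\sum_{\tau\sim\sigma}e^{c_1n'h(\sigma)^2}b_\sigma^2\Big)\\
&\le Ce^{\Gamma_A+\Gamma_B}\max_\tau\sum_{\sigma\sim\tau}\pi_\sigma e^{-c_1n'h(\sigma)^2}.
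\end{aligned}$$

A given $\theta$ is counted in boundedly many $\pi_\sigma$. If it is counted for some $\sigma\sim\tau$, then $\rho(\theta,\tau)\le C\delta$ and $n'h(\sigma)^2\ge Nh(\theta)^2/4-C$. By (6), the maximum is therefore at most $C\Omega_\gamma(\varepsilon)$. The term $e^{-cN/2}$ is negligible by (4). Since $A$ is nonrandom, $\Gamma_A$ and $\Gamma_B$ are $O_p(1)$. Hence

$$\sup_{q_Aq_B}\mathbb E_q\log(\Psi/q)\le\log p_0(X)+\log\Omega_\gamma(\varepsilon)+O_p(1)=\mathcal E_\gamma+O_p(1).$$

This bounds $L_A$. With $|A|=\lfloor N/2\rfloor$ it also bounds $L_{\rm FIC}$, and then all four criteria by (3).

*Lower bounds.* Choose $\theta'$ such that $S=\{\theta:h(\theta)\le\varepsilon,\ \rho(\theta,\theta')\le\delta\}$ has $\pi(S)\ge\Omega(\varepsilon,\delta)/2$. Apply Lemma 4 to $\nu=\pi(\cdot\mid S)$, and take

$$q(\theta,Z)=\nu(\theta)\,p(Z_A\mid X_A,\bar\tau)\,p(Z_B\mid X_B,\theta).$$

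Its $Z$-marginal factorizes across the cut. By the chain rule for the KL divergence, marginalizing $\theta$ can only increase the bound. Therefore

$$\begin{aligned}
L_A&\ge\mathbb E_q\log\frac{\pi(\theta)\,p(X,Z\mid\theta)}{q(\theta,Z)}\\
&=\log\pi(S)+n\log\kappa+\log p(X_A\mid\bar\tau)+\mathbb E_\nu\log p(X_B\mid\theta).
\end{aligned}$$

By Lemmas 4 and 2(c), this is at least $\mathcal E_\gamma-O_p(1)$.

Now repeat the construction with $A$ equal to the whole sample and $\delta=\varepsilon$. Then $\theta$ and $Z$ are independent under $q$, so $L_{\rm VB}\ge\mathcal E_1-O_p(1)$. The center satisfies $h(\theta')\le2\varepsilon$ and $V_N(\theta')\ge\pi(S)$, so Lemma 2(c) gives $L_{\rm FAB}\ge\mathcal E_1-O_p(1)$. The other lower bounds follow from (3).

*The marginal likelihood and (5).* Use Lemma 2(c) for a lower bound, and Lemma 2(b), Lemma 2(d) and (6) for an upper bound. They give

$$\sup_{\theta'}\int_{\rho(\theta,\theta')\le\delta}\Lambda_N\,d\pi=e^{O_p(1)}\Omega_\gamma(\varepsilon),\qquad\int\Lambda_N\,d\pi=e^{O_p(1)}\Omega_0(\varepsilon).$$

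The second relation is the expansion of $\log p(X)$. The ratio of the two gives (5). ∎

### Proof of Corollary 1

Write $q=\sum_{k\le r}\omega_kq_k$. Since $q\ge\omega_kq_k$,

$$\mathbb E_q\log\frac{p(X,Z)}q\le\sum_k\omega_k\Big(\mathbb E_{q_k}\log\frac{p(X,Z)}{q_k}-\log\omega_k\Big)\le L_A+\log r.$$

Subtract this from $\log p(X)$ and apply Theorem 1. ∎

### Proof of Proposition 1

We first record two estimates for a Dirichlet$(\alpha_1,\dots,\alpha_k)$ vector $p'$. Uniformly over $p$ in the simplex and bounded $r>0$,

$$\Pr\big(|\sqrt{p'}-\sqrt p|\le r\big)\asymp r^{k-1}\prod_b(p_b+r^2)^{\alpha_b-1/2},\qquad\Pr\big(|p'-p|\le r\big)\asymp r^{k-1}\prod_b(p_b+r)^{\alpha_b-1}.\tag{10}$$

For small $r$, eliminate the coordinate in which $p$ is largest. In the remaining coordinates $\sqrt{p_b'}$, or $p_b'$, each event lies between two boxes with sides of order $r$. The density there is comparable to a product of powers. Both estimates then follow from

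$$\int_{u\ge0,\ |u-u_0|\le r}u^{a-1}\,du\asymp r(u_0+r)^{a-1}\qquad(a>0).$$

For $r\ge c$, all the quantities in (10) are of order one.

*MMs.* By Lemma 1, a ball of radius $\varepsilon=N^{-1/2}$ lies between two sets of the form

$$\{|\sqrt{\beta'}-\sqrt\beta|\le a\varepsilon\}\times\prod_k\{\sqrt{\beta_k}\,|\eta_k'-\eta_k|\le a\varepsilon\}$$

with constant $a$. The $k$th factor of the product has prior mass of order $(1+N\beta_k)^{-d/2}$. Together with (10), this gives (8).

By minimality of $K'$ and compactness, at least $K'$ weights exceed a positive constant whenever $h$ is small. Under this constraint, (8) is largest, up to constants, when the other weights vanish if $\alpha\le(d+1)/2$, and when all weights are of order one otherwise. Both configurations occur in $\Theta_0$. Now (7) gives $\lambda_1$ and $m_1$.

For $\lambda_0$ we use the two standard neighborhoods of Rousseau and Mengersen (2011). In the first, the $K-K'$ extra weights are at most $\varepsilon$. In the second, the extra components are within $\varepsilon$ of one true component. In both, the remaining parameters and the total weight at each true component are within $O(\varepsilon)$ of the truth. Their prior masses are at least

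$$c\,\varepsilon^{K'(d+1)-1+(K-K')\alpha}\qquad\text{and}\qquad c\,\varepsilon^{K'(d+1)-1+(K-K')d},$$

and $h\le C\varepsilon$ on both by Lemma 2(a). Hence $2\lambda_0\le K'(d+1)-1+(K-K')\min(\alpha,d)$. Subtracting gives the stated gap.

*BPCA.* The precision matrix of $(x,z)$ is a smooth function of $(W,\sigma^2)$, and it contains the blocks $\sigma^{-2}I$ and $-\sigma^{-2}W$. It is therefore a bi-Lipschitz function on $\Theta$. So $\rho\asymp|\theta-\theta'|$ and $V_N\asymp N^{-(dK+1)/2}$, which gives $\lambda_1$ and $m_1$.

Drton et al. (2026, Theorem 4.1) prove that $\lambda_0=(dK+K'(d-K+1)+2)/4$ for $K'\le K<d$ and smooth positive bounded priors. This exponent depends only on the volume of $\{h\le\varepsilon\}$ near $\Theta_0$, so it is the same for our prior.

*Consistency.* In both families, $\lambda_1$ is strictly increasing in $K\ge K'$. For $K<K'$, every criterion is at most $\log\int\sup_\theta p(X,Z\mid\theta)\,dZ$. By Step 3 of the proof of Lemma 2, this is at most $\log p_0(X)-cN$ with probability tending to one. ∎

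### Proof of Proposition 2

Put $\rho_v^2=\sum_aP_{va}|\sqrt{\theta_{va}}-\sqrt{\theta_{va}'}|^2$. Order the nodes topologically. Consider the hybrid network that uses $\theta$ up to node $v$ and $\theta'$ afterwards. Consecutive hybrids are at Hellinger distance $\rho_v$, so $\rho\le\sum_v\rho_v$.

Conversely, $\rho_v$ is the Hellinger distance between the laws $P_{va}\theta_{vab}$ and $P_{va}\theta'_{vab}$ of $(a,b)$. Each is within $\rho$ of the law of $(a,b)$ under $\theta'$. So $\rho_v\le2\rho$.

The ball of radius $N^{-1/2}$ thus lies between two products of Hellinger balls in the rows. Their radii, capped at the diameter of the simplex, are of order $r_{va}=(1+N_{va})^{-1/2}$. Apply (10), and use $\theta_{vab}+r_{va}^2\asymp(1+N_{va}\theta_{vab})/(1+N_{va})$. ∎

### Proof of Theorem 2

Let $\mu_k\le\frac12$ be the probability of the rarer state of hidden node $k$, numbered so that $\mu_1\le\dots\le\mu_K$. Define $s_k\in[0,1]$ by $N^{-s_k}=\max(\mu_k,1/N)$, and write $s(S)=\sum_{k\in S}s_k$.

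In Proposition 2, hidden node $k$ contributes $[\frac12+(\alpha-\frac12)s_k]\log N+O(1)$. Consider the hidden configuration in which exactly the nodes in $S$ take their rarer state. Its probability $P$ satisfies $1+NP\asymp N^{(1-s(S))_+}$. The observed rows for this configuration contribute at least $\frac G2(1-s(S))_+\log N-O(1)$. Equality holds up to $O(1)$ when their entries are bounded away from zero.

By minimality of $K'$ and compactness, $\mu_k\ge c$ for $k>R$ whenever $h$ is small. These nodes have $s_k=O(1/\log N)$. Therefore

$$-\log V_N(\theta)\ge\Big[\frac K2+\frac M2F(s)\Big]\log N-C,\qquad F(s)=t\sum_{k\le R}s_k+\sum_{S\subset\{1,\dots,R\}}(1-s(S))_+.\tag{11}$$

For every $s\in[0,1]^R$, equality holds up to $O(1)$ at a point of $\Theta_0$. To see this, extend the true network by $R$ nodes with $\mu_k=\frac12N^{-s_k}$ on which the observed rows do not depend. By (7), $m_1=1$ and $\lambda_1=\frac K2+\frac M2\min F$.

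The function $F$ is convex and symmetric, so it has a minimizer on the diagonal. On the diagonal it is piecewise linear, with breakpoints $1/i$. This gives the formula for $\lambda_1$.

For the second claim, write $t=\sum_{i<j-1}\binom{R-1}i+\vartheta\binom{R-1}{j-1}$ with $0<\vartheta<1$. Bound each term $u_+$ of $F$, where $u=1-s(S)$, from below by

- $u$, if $|S|<j$;
- $\vartheta u+\min(\vartheta,1-\vartheta)|u|$, if $|S|=j$;
- $0$, if $|S|>j$.

The terms linear in $s$ cancel, and all these bounds are equalities at $s^*=(1/j,\dots,1/j)$. Hence

$$F(s)-F(s^*)\ge\min(\vartheta,1-\vartheta)\sum_{|S|=j}|1-s(S)|\ge c\,|s-s^*|.$$

The last step holds because the indicator vectors of the $j$-subsets span $\mathbb R^R$ when $1\le j<R$.

By Theorem 1 and Lemma 2(b) and (d), a maximizer $\hat\theta$ of $L_{\rm FAB}$ satisfies $h(\hat\theta)=o_p(1)$ and $-\log V_N(\hat\theta)\le\lambda_1\log N+O_p(1)$. Now (11) gives $|s-s^*|\log N=O_p(1)$, as claimed. ∎

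### Proof of Theorem 3

By Lemma 2, $\mathrm{BIC}=\log p_0(X)-\frac D2\log N+O_p(1)$. So BIC has bounded error if and only if $\Omega_0(\varepsilon)\asymp\varepsilon^D$. By Theorem 1, a factorized criterion has bounded error if and only if $\Omega_0\asymp\Omega_1$.

Near an interior true parameter, $\rho\le C|\theta-\theta'|$ and the prior density is bounded below. Thus $c\varepsilon^D\le\Omega_1(\varepsilon)\le\Omega_0(\varepsilon)$, which proves the converse.

Now suppose that $\Omega_0\asymp\Omega_1$. We must show that $\Omega_1(\varepsilon)\asymp\varepsilon^D$. For BPCA this always holds. For MMs, Proposition 1 forces $K=K'$, and then it holds.

For a BN, let $\varepsilon=N^{-1/2}$. Choose $\theta$, depending on $N$, with $h(\theta)\le2\varepsilon$ and $V_N(\theta)\ge\Omega_1(\varepsilon)/2$. Let

$$Q=\{\theta':P_{va}|\theta_{va}'-\theta_{va}|\le\varepsilon\text{ for all }v,a\}.$$

The hybrid networks of Proposition 2 show that every $\theta'\in Q$ is within $C\varepsilon$ of $\theta$ in total variation. Since $p_0$ is positive on a finite set, $h\le C\varepsilon$ on $Q$. Therefore

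$$\pi(Q)\le\Omega_0(C\varepsilon)\le C'\,V_N(\theta).$$

Up to constants, $\pi(Q)/V_N(\theta)$ is a product over rows. The factor for row $(v,a)$ is the mass of a Euclidean ball of radius $\min(1,\varepsilon/P_{va})$, divided by the mass of a Hellinger ball of radius $\min(1,\varepsilon/\sqrt{P_{va}})$. The second radius is no larger than the first, and $|p'-p|\le2|\sqrt{p'}-\sqrt p|$. By (10), constant factors in a radius change a mass only by constant factors. So each factor is bounded below, and hence each is also bounded above.

Consider a row with $P_{va}\ge c$. By (10), its factor is comparable to

$$\prod_b(\theta_{vab}+\varepsilon)^{\alpha_{vab}-1}(\theta_{vab}+\varepsilon^2)^{1/2-\alpha_{vab}}\ \ge\ c\prod_b(\theta_{vab}+\varepsilon)^{-\min(\alpha_{vab},1/2)}.$$

Here we used $\frac12(u+\varepsilon)^2\le u+\varepsilon^2\le u+\varepsilon$ for $u,\varepsilon\in[0,1]$. Hence all entries of this row are bounded away from zero for large $N$.

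Root nodes have $P_{va}=1$. Induction along the topological order now shows that all $P_{va}$ and all $\theta_{vab}$ are bounded away from zero. Proposition 2 gives $V_N(\theta)\asymp\varepsilon^D$, and so $\Omega_1(\varepsilon)\asymp\varepsilon^D$. ∎

### Proof of Corollary 2

The network with the direct edge is regular and has no hidden node. For it, $\lambda_0=\lambda_1=4$ and $m_0=m_1=1$.

The hidden-cause network has nine parameters. Since $p_0$ is not a product, both states of $z$ have probability at least $c$ near $\Theta_0$. With uniform priors, Proposition 2 gives $-\log V_N\ge\frac92\log N-C$ there. Equality holds up to $O(1)$ at the true parameter, so $\lambda_1=9/2$.

Write the $3\times3$ table $p_0$ as $P_1P_2$. Here $P_1$ is the $3\times2$ matrix of $p(x^{(1)}\mid z)$, which has rank two, and $P_2$ is the $2\times3$ matrix of $p(z,x^{(2)})$. Let $O$ range over the $2\times2$ matrices near the identity with unit column sums. The pairs $(P_1O,O^{-1}P_2)$ form a smooth two-dimensional surface in $\Theta_0$. Its $\varepsilon$-neighborhood has volume at least $c\varepsilon^7$, and $h\le C\varepsilon$ on that neighborhood. Hence $\lambda_0\le7/2$.

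Since $7/2<4<9/2$, Theorem 1 gives both selections. ∎
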